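# Contextual Markov Decision Processes with Arbitrarily Many Contexts: The Cost of Learning a Funnel

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a website that leads each visitor through $T$ pages and chooses one of $A$ actions on each page. The visitor's hidden, static context determines how likely each choice is to make them leave. The website sees only when they leave. Nothing is assumed about the number of contexts, their separation, or their order of arrival. How many visitors are needed to come within $\epsilon$ of the best policy?

For $A\ge T$ and fixed small $\epsilon$, we show that the answer is $A^{\Theta(\sqrt T)}$. This is far below the $A^T$ of exhaustive search, although the contexts can never be identified. For all small $\epsilon\ge 1/T$, the exponent is $\sqrt{T/\epsilon}$ up to a factor $O(\sqrt{\log(1/\epsilon)})$. The same bounds hold for learning the visitors' response to every policy, and for merely detecting that there is more than one context.

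## 1. Introduction

A Contextual Markov Decision Process (CMDP; Hallak, Di Castro and Mannor, 2015) is a family of MDPs on common states and actions. A hidden context selects one of them for the duration of each trajectory. Hallak et al. learn a CMDP by clustering trajectories, which requires few contexts, well separated models, and long trajectories. They also suggest that a static hidden variable may make a CMDP simpler than a general partially observed MDP (POMDP).

Later work confirmed this when the number $K$ of contexts is small. Without separation, however, the known guarantees are exponential in $K$. They give nothing beyond exhaustive search once $K$ exceeds the horizon. We ask whether it still helps that the context is static when *every trajectory may have a context of its own*.

### 1.1 Motivation for Funnels

The leading example of Hallak et al. is a website that wants its visitors to stay, and they allow the trajectory length to be a stopping time. Consider the simplest such site: a fixed succession of pages, such as a registration form, a course or a checkout. We call it a *funnel*. Each visitor has arbitrary likes and dislikes on each page, and leaves at most once.

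Clustering is of no use here. No state is visited twice, and the site sees only how far the visitor got. Yet the context cannot be ignored, since the early actions determine which visitors remain to see the later ones. If all visitors share one context, polynomially many trajectories suffice. If the hidden variable can change during the visit, about $A^{T-1}$ are necessary.

Our main contribution is to locate static contexts between these extremes. We give a mini-batch algorithm whose sample complexity has exponent $O(\sqrt{(T/\epsilon)\log(1/\epsilon)})$, for adversarially chosen contexts and any reward that depends on the exit time. We also prove a lower bound with exponent $\Omega(\sqrt{T/\epsilon})$. The results concern the number of trajectories. The algorithm is not computationally efficient.

### 1.2 Related Literature

CMDPs with random hidden contexts are now usually called latent MDPs. The closest work is that of Kwon et al. (2021), who prove a lower bound exponential in $K$. Their basic instance, also analyzed by Chen et al. (2024), is essentially a funnel with $K=T$, in which the best policy gains order $1/T$. It corresponds to the endpoint $\epsilon\approx1/T$ of our result. The gadget in Section 3.2 is a weighted, stochastic version of it.

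Kwon et al. (2024) give an upper bound with exponent $O(K)$ for general latent MDPs. Chen et al. (2024) give polynomial bounds under separation. For funnels with unrestricted contexts, we know of no earlier bound with exponent $o(T)$.

Several of our tools have precedents. A square-root threshold occurs in approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn et al., 1996). Controlling a polynomial through its values on a short arc is a method of Borwein and Erdélyi (1997), and related complex analysis is used in population recovery (Polyanskiy et al., 2017). Interpolation at the squares with additional small nodes follows Špalek (2008). The symmetry argument that bounds $\omega$ in Lemma 1 is the one behind stable lotteries in committee selection (Cheng et al., 2019).

The neighboring models differ from ours as follows:

1. In **departing bandits** (Ben-Porat et al., 2022), preferences do not depend on the page. The regret guarantees there are for one or two user types.
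2. **Cascading bandits** (Kveton et al., 2015) have the same feedback but independent responses, which corresponds to a single context.
3. **Ranked bandits** (Radlinski et al., 2008) allow arbitrary users and seek a click. They compete with a $1-1/e$ fraction of the optimum.
4. For **reward-mixing MDPs**, Kwon et al. (2023) prove a lower bound with exponent $\sqrt K$. That square root is in the number of contexts, and the bound requires accuracy $K^{-\Omega(\sqrt K)}$.

### 1.3 Paper Structure

Section 2 defines funnels. Section 3 states the main theorem and presents the algorithm, followed by a discussion, the hard instance, and two extensions. Section 4 lists what remains open. The three main lemmas are proved in the appendices.

## 2. Contextual Funnels

**Definition 1.** A *funnel* with $T$ pages and $A\ge2$ actions is a CMDP with states $1,\dots,T+1$ and $\bot$, and initial state $1$. A context is an array $c\in[0,1]^{T\times A}$. In context $c$, action $a$ on page $t\le T$ leads to $t+1$ with probability $c_t(a)$, and otherwise to $\bot$. The trajectory stops at $\bot$ or at $T+1$. Its last state other than $\bot$ is the *exit time* $\tau$. Its total reward is $u(\tau)$, for a known function $u:[T+1]\to[0,1]$.

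The two standard rewards are *conversion*, $u(\tau)=\mathbf 1\{\tau=T+1\}$, and *time on site*, $u(\tau)=(\tau-1)/T$.

A visitor on page $t$ has revealed nothing except that they are still there. A deterministic policy is therefore a *sequence* $a\in[A]^T$, and any policy is a distribution over sequences. We write $J_c(a)$ for the expected reward of $a$ in context $c$.

### 2.1 General Setup

There are $H$ trajectories. Before trajectory $h$, the environment chooses any context $c_h$. It may use the past, but not the learner's fresh randomness. The learner chooses a sequence and observes only the exit time $\tau_h$.

A context is *deterministic* if its entries are $0$ or $1$. By tossing all its coins in advance, any context becomes a mixture of deterministic ones. A *population* $P$ is a distribution over contexts, or equivalently over the finitely many deterministic contexts. Given a loss $\ell:[T+1]\to[0,1]$, we write $L_P(a)$ for the expectation of $\ell(\tau)$ when $a$ is played against $P$. Unless stated otherwise, $\ell=1-u$.

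## 3. Problem Definition and Solution

As Hallak et al. observe, regret against an agent who sees the context is linear in $H$. We compare instead with the best policy in hindsight. For i.i.d. contexts this is the solution of the induced POMDP, which is the alternative they propose.

**Definition 2.** The *regret* over $H$ trajectories is
$$
\mathrm{Regret}=\max_{a\in[A]^T}\ \mathbb E\sum_{h=1}^H\big(J_{c_h}(a)-u(\tau_h)\big).
$$

**Theorem 1.** There are absolute constants $C_1,C_2,\epsilon_0>0$ such that the following hold.

**(a)** For every $T$, $A$, $u$ and $0<\epsilon\le1/2$, some learner has $\mathrm{Regret}\le\epsilon H$ against every environment whenever
$$
H\ \ge\ (AT)^{C_1\sqrt{(T/\epsilon)\ln(1/\epsilon)}}.
$$

**(b)** Let $A\ge T$ and $1/T\le\epsilon\le\epsilon_0$, and let $u$ be either standard reward. If
$$
H\ \le\ A^{C_2\sqrt{T/\epsilon}},
$$
then every learner has $\mathrm{Regret}>\epsilon H$ on some i.i.d. population of $O(T^{3/2}\epsilon^{-1/2})$ contexts.

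For part (a) we may assume that the environment chooses deterministic contexts, since tossing the coins in advance does not change the regret. Set
$$
r=\lceil12/\epsilon\rceil,\qquad m=\Big\lceil\sqrt{47\,rT\ln(32r^2)}\,\Big\rceil .
$$
If $m>T$, running EXP3 on all $A^T$ sequences already gives (a), by Lemma 5. So assume $m\le T$.

The algorithm keeps a distribution $\mu$ over sequences. It experiments on only $m$ pages at a time and fills the other pages using samples from $\mu$.

**Definition 3.** A *probe* is a pair $(k,\sigma)$, where $k\in[r]$ and $\sigma$ assigns actions to at most $m$ pages. To run it under $\mu$, draw $b^1,\dots,b^k$ independently from $\mu$. Follow $\sigma$ where it is defined. On each other page $s$, play $b^j_s$ for a fresh uniform $j\in[k]$.

Two populations are *close under $\mu$* if, for every probe and every $t$, their probabilities of $\{\tau=t\}$ differ by at most $e^{-2m}$.

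The number of probes is $M\le r(AT+1)^m$.

We now define a surrogate for the loss of an arbitrary sequence $a$. Draw a deterministic context $c\sim P$ and, independently, $b^1,\dots,b^k\sim\mu$. Put
$$
x_s=c_s(a_s),\qquad x_{T+1}=0,\qquad y_s=\frac1k\sum_{j=1}^kc_s(b^j_s).
$$
Define the polynomial
$$
Z^P_k(z)=\mathbb E\sum_{t=1}^{T+1}\ell(t)(1-x_t)\prod_{s<t}\big(zx_s+(1-z)y_s\big) \tag{1}
$$
and the *surrogate loss*
$$
\widetilde L_{P,\mu}(a)=\sum_{k=1}^r(-1)^{k-1}\binom rk\,Z^P_k\Big(1-\frac k{2r}\Big). \tag{2}
$$
The true loss is $Z^P_k(1)$, which the probes need not determine. The next two lemmas show that the surrogate is optimistic, that it is accurate on average over $\mu$, and that the probes do determine it.

**Lemma 1 (optimism).** For all $P$ and $\mu$ there is a function $\omega_{P,\mu}:[A]^T\to[0,1]$ with $\mathbb E_{a\sim\mu}\,\omega_{P,\mu}(a)\le1/r$ such that, for every loss $\ell$ and every $a$,
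$$
-\frac2r\ \le\ L_P(a)-\widetilde L_{P,\mu}(a)\ \le\ \omega_{P,\mu}(a)+\frac2r .
$$
Moreover, $\widetilde L_{P,\mu}(a)\in[-2/r,\,1+2/r]$. For the loss $\ell\equiv1$, we have $|1-\widetilde L_{P,\mu}(a)-\omega_{P,\mu}(a)|\le2/r$.

**Lemma 2 (extrapolation).** If $P$ and $Q$ are close under $\mu$, then $|\widetilde L_{P,\mu}(a)-\widetilde L_{Q,\mu}(a)|\le1/r$ for every loss $\ell$ and every $a$.

The proofs are in Appendices C and D.

The algorithm, PFER, runs $N$ mini-batches of $B$ trajectories each, where
$$
N=\lceil2r^2T\ln A\rceil,\qquad B=\big\lceil2r^2M^2e^{4m}\ln\big(2rNM(T+1)\big)\big\rceil .
$$
It starts with $\mu_1$ uniform. Mini-batch $i$ has four steps:

> 1. **Probe.** In each trajectory, with probability $1/r$ run a uniformly random probe under $\mu_i$. Otherwise play $a\sim\mu_i$. Estimate the probability of $\{\tau=t\}$ under each probe by $rM/B$ times the number of trajectories in which that probe was run and ended at $t$.
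> 2. **Fit.** Choose a population $Q_i$ that minimizes the largest deviation from these estimates.
> 3. **Extrapolate.** Compute $g_i(a)=\widetilde L_{Q_i,\mu_i}(a)$ for all $a$.
> 4. **Reweight.** Set $\mu_{i+1}(a)\propto\mu_i(a)e^{-g_i(a)/r}$.

*Proof of Theorem 1(a).* Let $P_i$ be the empirical distribution of the contexts in mini-batch $i$. Each estimate, minus its value under $P_i$, is an average of $B$ martingale differences with conditional range $rM$. By Lemma 4 and a union bound, with probability at least $1-1/r$ all $NM(T+1)$ errors are at most $e^{-2m}/2$. Call this the good event. On it, $Q_i$ also deviates from the estimates by at most $e^{-2m}/2$, so $P_i$ and $Q_i$ are close under $\mu_i$.

The functions $g_i$ take values in an interval of length $2$. By Lemma 5, for every $a$,
$$
\sum_{i=1}^N\big(\mathbb E_{\mu_i}g_i-g_i(a)\big)\ \le\ rT\ln A+\frac N{2r}\ \le\ \frac Nr. \tag{3}
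$$
On the good event, Lemmas 1 and 2 give
$$
\mathbb E_{\mu_i}L_{P_i}\le\mathbb E_{\mu_i}g_i+4/r,\qquad g_i(a)\le L_{P_i}(a)+3/r .
$$
Hence $\sum_i\big(\mathbb E_{\mu_i}L_{P_i}-L_{P_i}(a)\big)\le8N/r$. The bad event and the probing each add at most $1/r$ per trajectory in expectation. The regret of one run is therefore at most $10NB/r$.

Restart the algorithm every $NB$ trajectories. If $H\ge rNB$, the final incomplete run costs at most $H/r$, so $\mathrm{Regret}\le11H/r\le\epsilon H$. Finally, $rNB=(AT)^{O(m)}$. ∎

### 3.1 Discussion

Theorem 1 describes a whole learning curve. Let $A\ge T$, take either standard reward, and write $x=\log_AH$. The minimax regret per trajectory remains constant until $x$ is of order $\sqrt T$. From there until $x$ is of order $T$, it is of order $T/x^2$, up to a factor $\log(x^2/T)$.

It is useful to compare with approximate inclusion–exclusion. Suppose each page had a known harmless action that nobody rejects. We could then measure the joint acceptance probability of any $m$ actions. By Kahn et al. (1996), these probabilities determine every conversion rate to within $\exp(-\widetilde\Omega(m^2/T))$.

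In a funnel, however, no page can be skipped, and any filler may drive away exactly the visitors we wish to study. PFER learns its fillers. The function $\omega$ measures the visitors who tolerate $a$ but whom all $r$ fillers have already lost. A sequence with large $\omega$ receives an optimistic surrogate loss, gains weight, and becomes a filler itself. Part (b) shows that the lack of a harmless action has a real cost: the exponent grows polynomially in $1/\epsilon$ rather than logarithmically.

The upper bound needs the context to be static. Suppose a hidden bit could record whether the first $T-1$ actions all matched a secret sequence, and the visitor converted only in that case. Every other sequence would be uninformative, and $\Omega(A^{T-1})$ trajectories would be needed even for constant $\epsilon$.

### 3.2 A Specific Instance

We now prove Theorem 1(b). We build a population that behaves exactly like one MDP until the learner matches a secret sequence on order $\sqrt{T/\epsilon}$ pages. The first ingredient cancels a slowly growing exponential by decaying exponentials of small total cost.

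**Lemma 3.** There is an absolute constant $\Lambda_0\ge3000$ with the following property. Let $n$ be an integer, let $\Lambda_0\le\Lambda\le n$, and put $d=\lfloor\sqrt{n\Lambda}/10\rfloor$. Then there are $p_1,\dots,p_{d+2}\in(0,1]$ and reals $v_1,\dots,v_{d+2}$ such that $\sum_i|v_i|(1+np_i)\le1/4$, and the function
$$
f(k)=(1+\Lambda/n)^{k-n}+\sum_{i=1}^{d+2}v_i(1-p_i)^k
$$
vanishes at $k=0,\dots,d$ (with $0^0=1$). In particular, $f(n)\ge3/4$.

The proof is in Appendix E. Set $\epsilon_0=1/(10\Lambda_0)$, and apply the lemma with $n=\lfloor T/2\rfloor$ and $\Lambda=1/(10\epsilon)$. Fix a secret $\theta\in[A]^n$. For a sequence $a$, let $k(a)$ be the number of pages $t\le n$ with $a_t=\theta_t$.

**The gadget.** Take $\alpha,\beta\in[0,1]$ with $p=1-\min(\alpha,\beta)>0$. Let $q_t=\alpha$ if $a_t=\theta_t$, and $q_t=\beta$ otherwise. The gadget consists of $n+1$ contexts, which behave as follows on pages $1,\dots,n$:

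- The *carrier* has mass $1$. On page $t$ it continues with probability $q_t$.
- *Decoy* $j\in[n]$ has mass $p$. It always continues before page $j$. On page $j$ it continues with probability $(1-q_j)/p$. After that it behaves like the carrier.

By telescoping, the mass that gets past page $t\le n$ is
$$
\prod_{s\le t}q_s+\sum_{j\le t}(1-q_j)\prod_{j<s\le t}q_s+(n-t)p\ =\ 1+(n-t)p. \tag{4}
$$
This depends on neither $a$ nor $\theta$. Mass $1$ gets past page $n$, and the carrier's share of it is $\alpha^{k(a)}\beta^{\,n-k(a)}$.

**The population $P_\theta$.** Gadget $0$ has $\alpha=1$ and $\beta=(1+\Lambda/n)^{-1}$. Put $v_0=1$ and $p_0=1-\beta\le\Lambda/n$. Gadget $i\ge1$ has $\alpha=1-p_i$ and $\beta=1$. Scale the masses in gadget $i$ by $|v_i|/W$, where
$$
W=\sum_{i\ge0}|v_i|(1+np_i)\ \le\ \Lambda+\tfrac54\ \le\ \frac1{8\epsilon}.
$$
On page $n+1$, whatever the action, only the carrier of gadget $i$ continues if $v_i>0$, and only its decoys continue if $v_i<0$. Nobody leaves on later pages. The population has $(d+3)(n+1)$ contexts, and
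$$
\Pr(\tau=T+1)=\frac1W\Big(f(k(a))+\sum_{i:\,v_i<0}|v_i|\Big). \tag{5}
$$

By (4) and (5), all sequences with $k(a)\le d$ produce the same law of $\tau$, whatever $\theta$ is. Let $c^\circ$ be a single context that ignores the actions and has this law, and let $J^\circ$ be its value.

A sequence that begins with $\theta$ raises the conversion probability by at least $3/(4W)\ge6\epsilon$. It leaves $\Pr(\tau>t)$ unchanged for $t\le n$. Since $T-n\ge T/2$, its value is at least $J^\circ+3\epsilon$ under either standard reward.

*Proof of Theorem 1(b).* Draw $\theta$ uniformly. We have $d\ge\sqrt{n\Lambda}/20$ and $\Lambda\ge3000$, so $en/d\le\sqrt n\le\sqrt A$. A fixed sequence therefore has $k(a)\ge d$ with probability at most
$$
\binom ndA^{-d}\le A^{-d/2}.
$$
Couple the learner's run on $P_\theta$ with its run on $c^\circ$, so that they agree until it first selects such a sequence. The run on $c^\circ$ is independent of $\theta$. If $H\le A^{d/4}$, the probability that such a sequence is ever selected is at most
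$$
HA^{-d/2}\ \le\ 1/A\ \le\ \epsilon. \tag{6}
$$
Averaged over $\theta$, the learner thus earns at most $J^\circ+\epsilon$ per trajectory. So some $\theta$ gives $\mathrm{Regret}\ge2\epsilon H$. Since $d=\Theta(\sqrt{T/\epsilon})$, the claim follows. ∎

### 3.3 Extensions

Hallak et al. also ask for a model of the dynamics, and they begin by asking whether all trajectories obey one transition law. In a funnel, both tasks obey the same bounds as optimization.

Let the contexts be i.i.d. from $P$. Write $\mathrm{dist}(P,Q)$ for the maximum, over all sequences, of the total variation distance between the two laws of $\tau$. We consider two tasks, each to be solved with probability at least $2/3$:

- *Learning:* output a population $Q$ with $\mathrm{dist}(P,Q)\le\epsilon$.
- *Detection:* decide whether $P$ is a single context or is at distance more than $\epsilon$ from every single context.

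**Theorem 2.** The upper and lower bounds on $H$ in Theorem 1 also hold for learning and for detection, in the same parameter ranges and up to the values of the constants.

*Proof.* For the upper bound on learning, suppose first that $m>T$. Play every sequence $O(T\ln A/\epsilon^2)$ times and fit a population to the empirical laws.

Otherwise, run PFER once with $\ell\equiv1$. Output a population $Q$ that minimizes the largest deviation from the estimates of all mini-batches together. As before, with probability at least $1-1/r$ every estimate is within $e^{-2m}/2$ of its value under $P$. Then $P$, $Q$ and $Q_i$ are pairwise close under $\mu_i$, for every $i$.

Let $R\in\{P,Q\}$. Lemmas 1 and 2 give
$$
\omega_{R,\mu_i}(a)\le1-g_i(a)+3/r,\qquad \mathbb E_{\mu_i}(1-g_i)\le3/r .
$$
Together with (3), this yields $\frac1N\sum_i\omega_{R,\mu_i}(a)\le7/r$ for every $a$. The function $\omega$ does not depend on the loss. So for *every* loss $\ell$, Lemma 1 gives
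$$
L_R(a)-\frac1N\sum_i\widetilde L_{R,\mu_i}(a)\in[-2/r,\ 9/r].
$$
By Lemma 2, $|L_P(a)-L_Q(a)|\le12/r\le\epsilon$. Taking indicator losses gives $\mathrm{dist}(P,Q)\le\epsilon$.

For detection, learn to accuracy $\epsilon/2$ and check whether $Q$ is within $\epsilon/2$ of a single context.

For the lower bounds, (6) shows that the transcripts under $c^\circ$ and under a random $P_\theta$ are within total variation $\epsilon<1/3$. Learning is then impossible, because $\mathrm{dist}(P_\theta,c^\circ)\ge6\epsilon$.

It remains to check that no single context $c$ is within $\epsilon$ of $P_\theta$. Suppose one is. Take two sequences that agree after page $n$, with $k(a)=n$ and $k(a')=0$. By (4), their probabilities of getting past page $n$ under $c$ differ by at most $2\epsilon$. By the Markov property, so do their conversion probabilities under $c$. Their conversion probabilities under $P_\theta$ then differ by at most $4\epsilon$, whereas (5) gives at least $6\epsilon$. ∎

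## 4. Conclusions and Future Work

A static context makes a funnel much easier to learn than a POMDP, even when no two visitors are alike. At fixed accuracy it reduces the exponent from $T$ to $\sqrt T$, and for $A\ge T$ no further reduction is possible. The learner achieves this without clustering or classifying a single trajectory.

Several questions remain:

1. The two exponents differ by a factor $\sqrt{\log(1/\epsilon)}$. We do not know which is correct.
2. The upper bound holds for every $A$, but the lower bound uses many actions. The right exponent for $A=2$ is open.
3. Our surrogate changes the actions on different pages independently. Sites in which the action also determines the next page will need a different argument.

## A. List of Notations

| Notation | Meaning |
|---|---|
| $T,\ A,\ H$ | Numbers of pages, actions and trajectories |
| $c_t(a)$ | Probability that context $c$ continues on page $t$ under action $a$ |
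| $\tau,\ u,\ \ell$ | Exit time, reward and loss |
| $L_P,\ \widetilde L_{P,\mu}$ | True and surrogate loss in population $P$ |
| $r,\ m$ | Largest numbers of fillers and of prescribed pages in a probe |
| $M,\ N,\ B$ | Number of probes, number of mini-batches, mini-batch size |

## B. Useful Lemmas

We use the following standard results.

**Lemma 4 (Azuma–Hoeffding).** Suppose each of $B$ martingale differences lies, conditionally on the past, in an interval of length $D$. Then their average exceeds $\eta$ in absolute value with probability at most $2\exp(-2B\eta^2/D^2)$.

**Lemma 5** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2; Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Let $\Pi$ be a finite set, and let $g_1,\dots,g_N$ be arbitrary functions from $\Pi$ to an interval of length $2$. If $\mu_1$ is uniform and $\mu_{i+1}\propto\mu_ie^{-\eta g_i}$, then for every $a\in\Pi$,
$$
\sum_i\big(\mathbb E_{\mu_i}g_i-g_i(a)\big)\le\frac{\ln|\Pi|}\eta+\frac{\eta N}2.
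$$
With bandit feedback and losses in $[0,1]$, the expected regret of EXP3 over $H$ rounds against any fixed $a\in\Pi$ is at most $\sqrt{2H|\Pi|\ln|\Pi|}$.

**Lemma 6 (Poisson–Jensen inequality).** If $G$ is a polynomial and $|w|<1$, then
$$
\ln|G(w)|\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-|w|^2}{|e^{i\phi}-w|^2}\,\ln|G(e^{i\phi})|\,d\phi .
$$

## C. Proof of Lemma 1

It suffices to treat a single deterministic context $c$. Let $\tau(a)$ be the exit time of $a$ in this context. We find $\omega(a)\in[0,1]$, independent of $\ell$, such that $\mathbb E_\mu\,\omega\le1/r$ and
$$
\big|\widetilde L_{c,\mu}(a)-(1-\omega(a))\,\ell(\tau(a))\big|\le2/r. \tag{7}
$$
All the claims follow from (7) by averaging over $c\sim P$.

**A product formula.** Draw $b^1,\dots,b^r$ independently from $\mu$. Independently give each page $s$ a color $\chi_s$, equal to $0$ with probability $1/2$ and to each $j\in[r]$ with probability $1/(2r)$. Define
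$$
X_j(t)=\prod_{s<t,\ \chi_s=j}x_s\quad(0\le j\le r),\qquad Y_j(t)=\prod_{s<t,\ \chi_s=j}c_s(b^j_s)\quad(1\le j\le r).
$$
For $I\subseteq[r]$ with $|I|=k$, averaging over the colors gives
$$
\mathbb E\Big[X_0(t)\prod_{j\in[r]\setminus I}X_j(t)\prod_{j\in I}Y_j(t)\Big]=\mathbb E\prod_{s<t}\Big(\big(1-\tfrac k{2r}\big)x_s+\tfrac1{2r}\sum_{j\in I}c_s(b^j_s)\Big).
$$
Multiply by $\ell(t)(1-x_t)$ and sum over $t$. The result is $Z^c_k(1-k/(2r))$ if $k\ge1$, and $\ell(\tau(a))$ if $k=0$. Summing over $I$ with signs $(-1)^{|I|}$ and using (2), we obtain
$$
\ell(\tau(a))-\widetilde L_{c,\mu}(a)=\sum_{t:\,x_t=0}\ell(t)\ \mathbb E\Big[X_0(t)\prod_{j=1}^r\big(X_j(t)-Y_j(t)\big)\Big]. \tag{8}
$$
Let $t_0<t_1<\cdots$ be the times with $x_t=0$, so that $t_0=\tau(a)$.

**The first term.** At $t_0$, all the $X_j$ equal $1$. The term is therefore $\ell(\tau(a))\,\omega(a)$, where
$$
\omega(a)=\Pr\big(Y_j(t_0)=0\text{ for all }j\in[r]\big).
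$$
This event implies $\tau(b^j)<\tau(a)$ for every $j$. If $a$ is also drawn from $\mu$, the $r+1$ exit times are i.i.d., and at most one of them is the strict maximum. Hence $\mathbb E_\mu\,\omega\le1/(r+1)$.

**The later terms.** Fix $i\ge1$ and evaluate all variables at $t=t_i$. Condition on the colors of $V=\{t_0,\dots,t_{i-1}\}$. We have $X_0=0$ unless none of these colors is $0$, which happens with probability $2^{-i}$.

In that case, let $I\subseteq[r]$ be the set of colors appearing on $V$, so $1\le|I|\le i$. Then $X_j=0$ exactly when $j\in I$. The product in (8) is $\pm1$ if $\{j:Y_j=1\}=I$, and is $0$ otherwise.

Let $Y'_j$ be $Y_j$ with the factors indexed by $V$ omitted. Then $Y'_j\ge Y_j$, with equality for $j\notin I$. So $\{j:Y_j=1\}=I$ implies $\{j:Y'_j=1\}=I$.

The vector $(Y'_1,\dots,Y'_r)$ is exchangeable and independent of the colors of $V$. The last event therefore has conditional probability at most $1/\binom r{|I|}$, which is at most $1/r$ when $i<r$. In absolute value, the later terms add up to at most
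$$
\frac1r\sum_{1\le i<r}2^{-i}+\sum_{i\ge r}2^{-i}\ \le\ \frac1r+2^{1-r}\ \le\ \frac2r .
$$
This proves (7). ∎

## D. Proof of Lemma 2

Fix $a$, $\ell$ and $k\in[r]$, and let
$$
F(z)=\tfrac14z^2\big(Z^P_k(z)-Z^Q_k(z)\big).
$$

**$F$ is bounded on a disc.** Suppose $|z-\frac12|\le\frac12$, or equivalently $|z|^2+|1-z|^2\le1$. Consider a factor of the product in (1). If $x_s=1$, it equals $y_s+(1-y_s)z$ and has modulus at most $1$. If $x_s=0$, its modulus is at most $|1-z|$. Only times with $x_t=0$ contribute to the sum in (1). So for $z\ne0$ and any population,
$$
|Z_k(z)|\le\sum_{j\ge0}|1-z|^j\le\frac2{1-|1-z|^2}\le\frac2{|z|^2}.
$$
Thus $|F|\le1$ on the disc.

**$F$ is small near $0$.** Write each factor as $y_s+z(x_s-y_s)$. The coefficient of $z^j$ in $Z_k$ is
$$
\sum_t\ell(t)\sum_{U\subseteq[t-1],\,|U|=j}\mathbb E\Big[(1-x_t)\prod_{s\in U}(x_s-y_s)\prod_{s\in[t-1]\setminus U}y_s\Big].
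$$
It contains at most $(T+1)T^j/j!$ expectations, each in $[-1,1]$. Each expectation is a signed sum of the $2^j$ terms
$$
\mathbb E\Big[(1-x_t)\prod_{s\in U'}x_s\prod_{s\in[t-1]\setminus U'}y_s\Big],\qquad U'\subseteq U.
$$
For $j<m$, such a term is the probability of $\{\tau=t\}$ under the probe $(k,\sigma)$ in which $\sigma$ copies $a$ on $(U'\cup\{t\})\cap[T]$. It therefore differs between $P$ and $Q$ by at most $e^{-2m}$.

Let $\rho=m/(e^2T)$. For $j\ge m$ we have $(T\rho)^j/j!\le(eT\rho/j)^j\le e^{-j}$. Hence, for $|z|\le\rho$,
$$
|Z^P_k(z)-Z^Q_k(z)|\le(T+1)\Big(e^{-2m}e^{2T\rho}+2\sum_{j\ge m}e^{-j}\Big)\le10\,Te^{-m}.
$$
Since $m\le T$, it follows that $|F(z)|\le\frac52\rho^2Te^{-m}\le me^{-m}\le e^{-m/2}$ for $|z|\le\rho$.

**From the arc to the interior.** Put $G(w)=F((1-w)/2)$. Then $|G|\le1$ on the unit circle. Since $|1-e^{i\phi}|\le|\phi|$, we also have $|G(e^{i\phi})|\le e^{-m/2}$ for $|\phi|\le2\rho$.

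Let $\gamma=k/(2r)\le1/2$. The point $z=1-\gamma$ corresponds to $w=2\gamma-1$. There the kernel in Lemma 6 is at least $(1-|w|)/(1+|w|)\ge\gamma$. Therefore
$$
\ln|F(1-\gamma)|\le-\gamma\cdot\frac{4\rho}{2\pi}\cdot\frac m2=-\frac{km^2}{2\pi e^2\,rT}\le-k\ln(32r^2),
$$
using $2\pi e^2<47$ and the choice of $m$. Since $1-\gamma\ge1/2$,
$$
|Z^P_k(1-\gamma)-Z^Q_k(1-\gamma)|\le16\,(32r^2)^{-k}.
$$
Substituting in (2),
$$
|\widetilde L_{P,\mu}(a)-\widetilde L_{Q,\mu}(a)|\le16\Big(\big(1+\tfrac1{32r^2}\big)^r-1\Big)\le\frac1r .\qquad∎
$$

## E. Proof of Lemma 3

We index the $d+2$ terms by the set $E=\{1^2,2^2,\dots,d^2\}\cup\{2,3\}$. Put
$$
p_\lambda=\lambda/d^2\quad(\lambda\in E),\qquad \Gamma=\Lambda d^2/n\le\Lambda^2/100,
$$
so that $1+\Lambda/n=1+\Gamma/d^2$. For $0\le k\le d+1$, Lagrange interpolation of $z^k$ at the nodes $1-p_\lambda$ gives
$$
(1+\Lambda/n)^k=\sum_{\lambda\in E}w_\lambda(1-p_\lambda)^k,\qquad w_\lambda=\prod_{\nu\in E\setminus\{\lambda\}}\frac{\nu+\Gamma}{\nu-\lambda}.
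$$
Set $v_\lambda=-(1+\Lambda/n)^{-n}w_\lambda$. Then $f$ vanishes at the required points. It remains to bound the cost.

We have
$$
|w_\lambda|\le\kappa_\lambda\prod_{\nu\in E}(1+\Gamma/\nu),\qquad\text{where}\quad \kappa_\lambda=\prod_{\nu\in E\setminus\{\lambda\}}\frac{\nu}{|\nu-\lambda|}.
$$
By Euler's product for $\sinh$,
$$
\prod_{\nu\in E}(1+\Gamma/\nu)\le(1+\Gamma)^2\,\frac{\sinh(\pi\sqrt\Gamma)}{\pi\sqrt\Gamma}\le(1+\Lambda^2)^2e^{\pi\Lambda/10}.
$$
For $1\le i\le d$,
$$
\prod_{j\in[d]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le2,\qquad\text{so}\qquad\kappa_{i^2}\le\frac{12}{|(i^2-2)(i^2-3)|}.
$$
Also $\kappa_2,\kappa_3\le3\prod_{j\ge2}(1-3/j^2)^{-1}<\infty$. Hence $\sum_{\lambda\in E}\lambda\kappa_\lambda\le C$ for an absolute constant $C$.

Since $d\ge\sqrt{n\Lambda}/20$, we have $n/d^2\le400/\Lambda\le1$, and so $1+np_\lambda\le2\lambda$. Since $\Lambda\le n$, we have $(1+\Lambda/n)^{-n}\le2^{-\Lambda}$. Altogether,
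$$
\sum_{\lambda\in E}|v_\lambda|(1+np_\lambda)\le2C\,(1+\Lambda^2)^2\,e^{-(\ln2-\pi/10)\Lambda}.
$$
Because $\ln2>\pi/10$, the right side is at most $1/4$ for all $\Lambda$ above an absolute constant $\Lambda_0$. ∎
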